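\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\texttt{NP}}
\newcommand{\psucc}{\mathbb{P}_{\mathrm{succ}}}
\newcommand{\hsep}{h_{\mathrm{SEP}}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{No Subpolynomial Approximation of the Trace Norm\\ Contraction Coefficient under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
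Assuming the randomised Gap Exponential Time Hypothesis, we show that every polynomial-time algorithm for the trace norm contraction coefficient of a $d$-dimensional channel loses a factor $d^{\delta}$, where $\delta>0$ depends on the exponent of the running time. Such an algorithm cannot even tell a channel that carries $d^\delta$ messages with error $d^{-\delta}$ from one whose outputs are all within $d^{-\delta}$ of the maximally mixed state. This holds for unital quantum-classical channels, and it rules out estimating their classical capacity to additive error $o(\log d)$. Under the randomised Exponential Time Hypothesis alone, we obtain $\delta=1/\poly(\log\log d)$. Under the same hypotheses, we prove the same factors for the best separable state problem, the spectral norm of tensors of order three, and the $2\to q$ norm for every real $q>2$. The previous worst-case hardness factor for the $2\to4$ norm was about $\exp(\sqrt{\log d})$.
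\end{abstract}

\section{Introduction}\label{sec:intro}

Given a full description of a noisy channel, how well can an efficient algorithm predict the performance of the best code for it? Write $\psucc(\Phi,k)$ for the optimal probability of transmitting one of $k$ equiprobable messages with one use of $\Phi$. For classical channels, Barman and Fawzi~\cite{BF} gave a $(1-e^{-1})$-approximation and showed that this factor is optimal. For quantum channels, Delsol, Fawzi, Kochanowski and Ramachandran~\cite{DFKR} found that the problem is already hard for $k=2$. The advantage over a random guess is \NP-hard to approximate within $1/\sqrt2+\varepsilon$, and it is \NP-hard to distinguish a perfect code from one with inverse polynomial error.

These results leave room for useful algorithms. One could hope to estimate the advantage within a polylogarithmic factor, or at least to separate very good channels from channels that transmit essentially nothing. In this paper we rule out both possibilities under standard hypotheses on the complexity of 3SAT.

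\subsection{Main Results}

For a single bit, $\psucc(\Phi,2)=\frac12+\frac12\eta_{\tr}(\Phi)$, see~\cite{DFKR}, with the following notation.

\begin{definition}
The \emph{trace norm contraction coefficient} of $\Phi$ is
\[
\eta_{\tr}(\Phi)=\max_{\rho\neq\sigma}\frac{\|\Phi(\rho)-\Phi(\sigma)\|_1}{\|\rho-\sigma\|_1},
\]
where $\rho$ and $\sigma$ range over input states.
\end{definition}

For a channel on $\C^d$, replacing the trace norm by the Frobenius norm gives an efficient approximation within a factor $d$. Our first result shows that a polynomial loss is unavoidable. It relies on the Exponential Time Hypothesis (ETH) and its gap version (Gap-ETH), which we recall in Section~\ref{sec:notation}. All algorithms may be randomised, including those in the two hypotheses.

\begin{theorem}[Hardness of contraction]\label{thm:main}
Consider the problem of deciding which of the following holds for a given unital quantum-classical channel $\Phi$ on $\C^d$.
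\begin{description}
\item[Yes:] $\eta_{\tr}(\Phi)\geq1-d^{-\delta}$, and $\psucc(\Phi,k)\geq1-d^{-\delta}$ for every $k\leq d^{\delta}$.
\item[No:] $\|\Phi(\rho)-I/d\|_1\leq d^{-\delta}$ for every state $\rho$, so that $\eta_{\tr}(\Phi)\leq d^{-\delta}$.
\end{description}
Then:
\begin{enumerate}
\item[(i)] Assuming Gap-ETH, for every $C$ there is a constant $\delta>0$ for which the problem cannot be solved in time $O(d^C)$.
\item[(ii)] Assuming ETH, there is a constant $b$ such that the problem with $\delta=(\log\log d)^{-b}$ cannot be solved in polynomial time.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:channel}. The theorem applies in particular to each fixed level of the semidefinite programming hierarchies of~\cite{DFKR,TT}. Since the channels have classical output, it also extends to the asymptotic setting.

\begin{corollary}[Coding and capacity]\label{cor:capacity}
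Assume Gap-ETH. For unital quantum-classical channels on $\C^d$, no polynomial-time algorithm approximates the contraction coefficient or the classical capacity within a factor $d^{o(1)}$, or the classical capacity within additive error $o(\log d)$.
\end{corollary}

Beigi and Shor~\cite{BS} proved that the Holevo capacity is \NP-hard at inverse polynomial precision. Harrow and Montanaro~\cite{HM} obtained larger gaps for the minimum output entropy under ETH, by way of the \emph{best separable state} problem. This is the problem of computing
\[
\hsep(\Pi)=\max_{\|u\|=\|w\|=1}\|\Pi(u\otimes w)\|^2
\]
for a projector $\Pi$. Our second result concerns this problem and two of its relatives. The \emph{spectral norm} of a trilinear form $T$ is the maximum of $|T(u,w,z)|$ over unit vectors, and $\|G\|_{2\to q}=\max_{\|x\|=1}\|Gx\|_{\ell_q}$.

\begin{theorem}[Hardness of tensor and hypercontractive norms]\label{thm:norms}
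Statements (i) and (ii) of Theorem~\ref{thm:main} also hold for each of the following problems.
\begin{enumerate}
\item[(a)] Given a projector $\Pi$ on $\C^d\otimes\C^d$, distinguish $\hsep(\Pi)=1$ from the case where $\hsep(\Pi^{\otimes r})\leq d^{-\delta r}$ for all $r\geq1$.
\item[(b)] Given a real $d\times d\times d$ tensor and $\alpha>0$, decide whether its spectral norm is at least $\alpha$ or at most $d^{-\delta}\alpha$.
\item[(c)] For any fixed real $q>2$: given $G\in\R^{d\times d}$ and $\alpha>0$, decide whether $\|G\|_{2\to q}$ is at least $\alpha$ or at most $d^{-\delta}\alpha$.
\end{enumerate}
\end{theorem}

To our knowledge, the largest factors previously obtained from worst-case hypotheses for $\hsep$, the spectral norm and the $2\to4$ norm are $\exp((\log d)^{1/2-\varepsilon})$, under ETH~\cite{HM,BBHKSZ}. Theorem~\ref{thm:norms} raises this to $\exp(\log d/\poly(\log\log d))$. A polynomial factor for the spectral norm follows from the average-case planted clique conjecture~\cite{FK}. On the algorithmic side, Hopkins and Tiegel~\cite{HT} recently approximated the $2\to4$ norm within $d^{1/8}$, where $d$ is the number of columns. Hardness results are also known for $p\to q$ norms with $2\notin[p,q]$~\cite{BGGLT} and for the $L_1\to L_2$ distortion of a subspace~\cite{Bha}.

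Our results have two limitations. They are not \NP-hardness results, and the exponent in (i) depends on the running time: the proof gives $\delta=\Omega(1/(C^2\log^3C))$ for large $C$. We do not know whether one exponent works for all $C$.

Both theorems come from a bound on the entanglement of a subspace, proved in Section~\ref{sec:birthday}. From a formula with $m$ clauses we build a space $W_N$ of states of $N$ bosons. It contains a product state if the formula is satisfiable. If the formula is far from satisfiable, every unit vector in $W_N$ has squared overlap $\exp(-\Omega(N^2/m))$ with every product of two states of $N/2$ bosons. When $N$ is a small multiple of $m$, this overlap is inverse polynomial in the dimension, while the dimension remains much smaller than $2^m$.

Encoding an assignment in copies of a small state and detecting errors by birthday collisions is due to Aaronson \emph{et al.}~\cite{ABDFS} and Chen and Drucker~\cite{CD}. Harrow and Montanaro~\cite{HM} reduce the number of unentangled parties to two with their product test, which has constant soundness error. Repeating the resulting protocol is what limits the factor to $\exp(\sqrt{\log d})$. Here we impose all the tests as exact constraints on a symmetric extension, in the manner of~\cite{DPS,JLV}, and bound the overlap directly. Our use of the chain rule is modelled on~\cite{BH,BKRW}. The bound is a quantum counterpart of birthday repetition for games~\cite{AIM,MR}, and the choice of parameters follows Manurangsi's result for densest $k$-subgraph~\cite{Man}.

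\section{Notation and basic statements}\label{sec:notation}

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of a vector. For $\psi\in\C^{\cX}$, we write $|\psi|^2$ for the function $x\mapsto|\psi(x)|^2$. We write $D(\cdot\|\cdot)$ for the relative entropy of distributions and $I_\nu(\cdot\,;\cdot)$ for the mutual information under $\nu$. The symmetric subspace of $\mathcal H^{\otimes N}$ is $\Sym^N(\mathcal H)$.

A channel is \emph{quantum-classical} if it has the form $\rho\mapsto\sum_y\tr(M_y\rho)\proj{y}$ for a POVM $\{M_y\}$. We specify it by the matrices $M_y$, with entries in $\mathbb Q(i)$. The success probability is
\[
\psucc(\Phi,k)=\max\frac1k\sum_{i=1}^k\tr\big(Q_i\Phi(\rho_i)\big),
\]
where the maximum is over states $\rho_i$ and POVMs $\{Q_i\}$. The contraction coefficient is attained on orthogonal states~\cite{Ruskai}. Hence, for any state $\sigma$,
\begin{equation}\label{eq:radius}
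\eta_{\tr}(\Phi)\leq\max_\rho\|\Phi(\rho)-\sigma\|_1 .
\end{equation}

Throughout, $\varphi$ is a 3SAT formula with $m$ clauses. It is \emph{$\gamma$-far from satisfiable} if every assignment falsifies at least $\gamma m$ clauses. The problem $\mathrm{Gap3SAT}_\gamma$ is to distinguish such formulas from satisfiable ones.

\begin{definition}[\cite{IPZ,Dinur16,MR}]
\emph{ETH} states that, for some $c>0$, no bounded-error algorithm solves 3SAT in time $O(2^{cm})$. \emph{Gap-ETH} states the same for $\mathrm{Gap3SAT}_\gamma$, for some $\gamma>0$.
\end{definition}

These are equivalent to the formulations in terms of the number of variables, by sparsification and by subsampling of clauses respectively. Dinur's PCP theorem~\cite{Dinur07} creates a constant gap while multiplying $m$ by $\poly(\log m)$. It therefore gives the following statement.

\begin{theorem}[\cite{Dinur07}]\label{thm:pcp}
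Assuming ETH, there are $\gamma,a>0$ such that $\mathrm{Gap3SAT}_\gamma$ cannot be solved in time $O(2^{m/\log^am})$.
\end{theorem}

Our reductions all have the same shape, so we choose their parameters once. From now on, implicit constants may depend on $\gamma$.

\begin{lemma}\label{lem:parameters}
Consider a promise problem with dimension $d$ and gap parameter $\delta$. Suppose that for every $\gamma>0$ there is a randomised reduction from $\mathrm{Gap3SAT}_\gamma$ with the following properties. It takes an additional even integer $N\in[2,m]$, runs in time $\poly(d)$, and produces an instance with
\[
\log d=\Theta\big(N\log(2m/N)\big).
\]
For some constants $c_1,c_2>0$, it is correct with probability $1-o(1)$ whenever
\begin{equation}\label{eq:gap}
0<\delta\log d\leq c_1N^3/m^2-c_2 .
\end{equation}
Then the problem satisfies statements (i) and (ii) of Theorem~\ref{thm:main}.
\end{lemma}

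\begin{proof}
Take $N=2\lceil sm\rceil$. For the values of $s$ below and large $m$, we have $\log d=\Theta(sm\log(1/s))$, and~\eqref{eq:gap} allows $\delta=\Omega(s^2/\log(1/s))$. The reduction followed by an $O(d^C)$-time algorithm, with $C\geq1$, takes time $\exp(O(Csm\log(1/s)))$. For a small enough constant $s=s(C)$ this contradicts Gap-ETH, which proves (i).

For (ii), take $s=(\log m)^{-a-1}$. The total time is $2^{o(m/\log^am)}$ for every $C$, contradicting Theorem~\ref{thm:pcp}. Since $\log\log d=(1-o(1))\log m$, we may take $b=2a+3$.
\end{proof}

We also need a standard uniform law of large numbers.

\begin{lemma}\label{lem:sampling}
Let $\phi$ be a random real function on the unit sphere of $\C^{D}$, and $K$ a random variable with $|\phi(x)|\leq K$ and $|\phi(x)-\phi(x')|\leq K\|x-x'\|$ for all $x,x'$. For independent copies $\phi_1,\dots,\phi_Y$,
\[
\E\sup_x\Big|\frac1Y\sum_{y}\phi_y(x)-\E\phi(x)\Big|=O\Big(\sqrt{D\,\E K^2/Y}\Big).
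\]
\end{lemma}

\begin{proof}
By symmetrisation, the left-hand side is at most $2\,\E\sup_x|\frac1Y\sum_ys_y\phi_y(x)|$, with independent uniform signs $s_y$. Fix the $\phi_y$ and put $\sigma=\frac1Y(\sum_yK_y^2)^{1/2}$. The values of this process are subgaussian with parameter $\sigma$, and its increments are subgaussian with parameter $\sigma\|x-x'\|$. The sphere has $\varepsilon$-nets of size $(3/\varepsilon)^{2D}$, so Dudley's inequality~\cite[Theorem~8.1.3]{Ver} bounds the expected supremum by $O(\sigma\sqrt D)$. Finally, $\E\sigma\leq\sqrt{\E K^2/Y}$.
\end{proof}

\section{A birthday bound for entangled subspaces}\label{sec:birthday}

In this section we turn a formula into a subspace $L$ of one-particle states, and then into a subspace $W_N$ of $N$-particle states.

Let $\cX=[n]\times\{0,1\}$. We think of $(v,b)\in\cX$ as a site $v$ with a label $b$, and we say that $(v,0)$ and $(v,1)$ are \emph{in conflict}. For $\pi:\cX\to\R_{\geq0}$, let
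\[
\beta(\pi)=\sum_{v\in[n]}\min\{\pi(v,0),\pi(v,1)\}.
\]
This function is homogeneous and satisfies $\beta(\pi+\pi')\geq\beta(\pi)+\beta(\pi')$.

\begin{definition}
Let $0<\kappa\leq1$. A subspace $L\subseteq\C^{\cX}$ is \emph{$\kappa$-ambiguous} if $\beta(|\psi|^2)\geq\kappa\|\psi\|^2$ for every $\psi\in L$.
\end{definition}

\begin{lemma}[From $\varphi$ to $L$]\label{lem:L}
Given $\varphi$, one can construct in polynomial time a subspace $L\subseteq\C^{\cX}$, with $n=5m$, defined by linear equations with integer coefficients, such that:
\begin{enumerate}
\item if $\varphi$ is satisfiable, then $L$ contains a real unit vector $\psi$ with $\beta(|\psi|^2)=0$;
\item if $\varphi$ is $\gamma$-far from satisfiable, then $L$ is $\kappa$-ambiguous with $\kappa=\gamma/53$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each clause five sites $v_1,\dots,v_5$ of its own. The first three stand for the occurrences of variables in the clause, and the last two are slack sites. Let $s_i\in\{0,1\}$ be the value of the variable that makes the $i$-th literal true. Let $L$ consist of the $\psi$ for which there is $t\in\C$ with
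\begin{align}
\psi(v,0)+\psi(v,1)&=t&&\text{for every site }v,\label{eq:L1}\\
\psi(v,\cdot)&=\psi(v',\cdot)&&\text{if $v,v'$ are occurrences of the same variable},\label{eq:L2}\\
\textstyle\sum_{i=1}^3\psi(v_i,s_i)&=t+\psi(v_4,1)+\psi(v_5,1)&&\text{for every clause}.\label{eq:L3}
\end{align}
A satisfying assignment makes one, two or three literals true in each clause. It thus extends to a labelling of all sites whose indicator vector satisfies these equations with $t=1$. This proves the first claim.

For the second, take $\psi\in L$. Let $z_v$ be the label maximising $|\psi(v,\cdot)|$, with ties resolved as $0$, and put $e_v=\psi(v,1-z_v)$. Then $\beta:=\beta(|\psi|^2)=\sum_v|e_v|^2$. By~\eqref{eq:L1}, $\psi(v,b)=t\mathbf 1[b=z_v]\pm e_v$. By~\eqref{eq:L2}, $z$ defines an assignment of the variables. For a clause that it falsifies, \eqref{eq:L3} gives
\[
|t|\leq|t|(1+z_{v_4}+z_{v_5})\leq\sum_{i=1}^5|e_{v_i}|,\qquad\text{so}\qquad|t|^2\leq5\sum_{i=1}^5|e_{v_i}|^2 .
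\]
Summing over these clauses gives $\gamma m|t|^2\leq5\beta$. Therefore
\[
\|\psi\|^2=\sum_v\big(|e_v|^2+|t-e_v|^2\big)\leq3\beta+10m|t|^2\leq53\beta/\gamma.\qedhere
\]
\end{proof}

\begin{definition}[From $L$ to $W_N$]
Let $W_N$ be the space of symmetric tensors $\Omega\in L^{\otimes N}\subseteq\C^{\cX^N}$ such that $\Omega(x_1,\dots,x_N)=0$ whenever two of the $x_i$ are in conflict. Set $W_0=\C$.
\end{definition}

If $\psi\in L$ and $\beta(|\psi|^2)=0$, then $\psi^{\otimes N}\in W_N$. Note also that contracting one factor of $\Omega\in W_N$ with any vector gives an element of $W_{N-1}$. The next theorem describes what happens when $L$ is ambiguous.

\begin{theorem}[Birthday bound]\label{thm:birthday}
Let $L$ be $\kappa$-ambiguous, let $j,l,r\geq1$, and suppose that $N=j+l\leq n$. Let $\Omega\in W_N^{\otimes r}$ be a unit vector. Let $u$ be any unit vector on the first $j$ factors of the $r$ copies, and $w$ any unit vector on the remaining factors. Then
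\[
|\langle u\otimes w,\Omega\rangle|^2\leq\exp\Big(-r\,\frac{\kappa^2jl}{2n}\Big).
\]
\end{theorem}

We deduce it from an inequality about classical distributions. Call a distribution on $\cX^N$ \emph{admissible} if it is a convex combination of distributions $|\Omega|^2$, with $\Omega\in W_N$ of unit norm.

\begin{lemma}\label{lem:entropy}
Let $L,j,l,N$ be as in Theorem~\ref{thm:birthday} and let $P$ be admissible. For every distribution $\nu$ of a pair $(A,B)\in\cX^j\times\cX^l$,
\[
D(\nu\|P)+I_\nu(A;B)\geq\frac{\kappa^2jl}{2n}.
\]
\end{lemma}

\begin{proof}
We may assume that $D(\nu\|P)$ is finite. Then $\nu$ is supported on tuples without conflicts. The distribution $P$ is exchangeable. So, if we condition $P$ on the values $z$ of some coordinates, all other coordinates have the same conditional law, which we call $\pi_z$. This law is a nonnegative combination of functions $|\Omega(z,\cdot,z')|^2$, and each $\Omega(z,\cdot,z')$ lies in $L$. Superadditivity of $\beta$ gives
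\begin{equation}\label{eq:ambiguous}
\beta(\pi_z)\geq\kappa .
\end{equation}

Fix $a\in[j]$ and $b\in[l]$, and condition $\nu$ on a value $z$ of $(A_{<a},B_{<b})$. Let $p_z$ and $q_z$ be the conditional laws of $A_a$ and $B_b$, and let $I_z$ be their mutual information under this conditioning. The event that $A_a$ and $B_b$ are in conflict has probability zero under their joint law. Let $f$ be its probability under $p_z\otimes q_z$. By data processing and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:collision}
I_z\geq-\log(1-f)\geq f\geq\sum_vp_z(v,0)q_z(v,1)\geq\frac1n\Big(\sum_v\min\{p_z(v,0),q_z(v,1)\}\Big)^2 .
\end{equation}
For each site,
\[
\min\{\pi_z(v,0),\pi_z(v,1)\}\leq\min\{p_z(v,0),q_z(v,1)\}+\big(\pi_z(v,0)-p_z(v,0)\big)_++\big(\pi_z(v,1)-q_z(v,1)\big)_+ .
\]
We sum over $v$ and use \eqref{eq:ambiguous}, \eqref{eq:collision} and Pinsker's inequality to get
\[
\kappa\leq\sqrt{nI_z}+\sqrt{D(p_z\|\pi_z)/2}+\sqrt{D(q_z\|\pi_z)/2}.
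\]
By Cauchy--Schwarz again,
\begin{equation}\label{eq:local}
\kappa^2/2\leq nI_z+D(p_z\|\pi_z)+D(q_z\|\pi_z).
\end{equation}

We now average~\eqref{eq:local} over $z$ under $\nu$ and sum over $a$ and $b$. The chain rule for mutual information gives
\[
\sum_{a,b}\E I_z=\sum_{a,b}I_\nu(A_a;B_b\mid A_{<a},B_{<b})=I_\nu(A;B).
\]
For fixed $b$, expand $D(\nu\|P)$ by the chain rule, revealing first $B_{<b}$, then $A_1,\dots,A_j$, then the rest. All terms are nonnegative, and the one for $A_a$ is $\E D(p_z\|\pi_z)$. Thus $\sum_a\E D(p_z\|\pi_z)\leq D(\nu\|P)$. In the same way, $\sum_b\E D(q_z\|\pi_z)\leq D(\nu\|P)$ for fixed $a$. Altogether,
\[
\kappa^2jl/2\leq n\,I_\nu(A;B)+(l+j)\,D(\nu\|P),
\]
and the lemma follows from $j+l\leq n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:birthday}]
Let $P=|\Omega|^2$ and $Q=|u|^2\otimes|w|^2$. These are distributions of $(A,B)$, where $A=(A^1,\dots,A^r)$, $B=(B^1,\dots,B^r)$ and $(A^t,B^t)\in\cX^j\times\cX^l$. We have $|\langle u\otimes w,\Omega\rangle|\leq Z:=\sum_x\sqrt{P(x)Q(x)}$. Assume $Z>0$ and set $\nu=\sqrt{PQ}/Z$. Since $Q$ is a product distribution,
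\[
-2\log Z=D(\nu\|P)+D(\nu\|Q)\geq D(\nu\|P)+I_\nu(A;B).
\]
Let $\nu_t$ and $P_t$ be the conditional laws of $(A^t,B^t)$ given $(A^{<t},B^{<t})$ under $\nu$ and $P$. Fixing the arguments of $\Omega$ in all copies but one leaves a vector of $W_N$, so $P_t$ is admissible. By the chain rules,
\[
D(\nu\|P)=\sum_t\E_\nu D(\nu_t\|P_t),\qquad
I_\nu(A;B)=\sum_{t,t'}I_\nu(A^t;B^{t'}\mid A^{<t},B^{<t'})\geq\sum_t\E_\nu I_{\nu_t}(A^t;B^t).
\]
Lemma~\ref{lem:entropy}, applied to each $t$, gives $-2\log Z\geq r\kappa^2jl/(2n)$.
\end{proof}

For the rest of the paper, $L$ is the subspace of Lemma~\ref{lem:L}, $\kappa=\gamma/53$, and $N\in[2,m]$ is even. We set
\begin{equation}\label{eq:h}
h=\frac{\kappa^2N^2}{8n}\leq\frac N8,\qquad\Lambda=\Big(\frac{9n}{N}\Big)^N\geq\max\Big\{\binom{2n+N-1}{N},\,9^N,\,n\Big\}.
\end{equation}
In particular $\dim W_N\leq\Lambda$. A symmetric tensor is determined by its values on multisets, and in these coordinates $W_N$ is defined by $\poly(\Lambda)$ integer linear equations. So a basis of $W_N$ can be computed in time $\poly(\Lambda)$. We assume $W_N\neq\{0\}$, since otherwise the reduction knows that $\varphi$ is unsatisfiable.

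\section{Hardness of approximating the trace norm contraction coefficient}\label{sec:channel}

The construction of the channel has three steps. First, we measure each particle along a Gaussian vector. By Theorem~\ref{thm:birthday}, the outcome carries less information when $\varphi$ is far from satisfiable. Second, we merge outcomes into groups, whose size is chosen to erase the smaller amount of information but not the larger. Third, we let the sender shift the outcome.

Let $g_1,\dots,g_N\in\C^{\cX}$ be independent standard complex Gaussian vectors, with $\E g_ig_i^*=I$. Let $\xi$ be the orthogonal projection of $g_1\otimes\dots\otimes g_N$ onto $W_N$, so that $\E\xi\xi^*$ is the identity on $W_N$. For a unit vector $\Omega\in W_N$, put
\[
\ell_\Omega=|\langle\xi,\Omega\rangle|^2 .
\]
This random variable has mean $1$. For $p>1$, let $b_p=1-(p+1)2^{-p}>0$. If $E_1,E_2$ are independent exponential variables of mean $1$, then $\E E_1^p=\Gamma(1+p)$ and
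\begin{equation}\label{eq:half}
1\leq\E\Big(\frac{E_1+E_2}{2}\Big)^p=2^{-p}\Gamma(2+p)=(1-b_p)\Gamma(1+p).
\end{equation}
In particular, $\Gamma(1+p)\geq e^{b_p}$.

\begin{lemma}[From $W_N$ to Gaussian moments]\label{lem:moments}
For every unit $\Omega\in W_N$ and $p>1$, we have $\E\ell_\Omega^p\leq\Gamma(1+p)^N$. Moreover:
\begin{enumerate}
\item if $\varphi$ is satisfiable, some unit $\Omega\in W_N$ has $\E\ell_\Omega^p=\Gamma(1+p)^N$ for all $p>0$;
\item if $\varphi$ is $\gamma$-far from satisfiable, every unit $\Omega\in W_N$ has $\E\ell_\Omega^p\leq\Gamma(1+p)^Ne^{-b_ph}$ for all $p>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, take $\Omega=\psi^{\otimes N}$ with $\psi$ from Lemma~\ref{lem:L}. Then $\ell_\Omega$ is a product of $N$ independent exponential variables.

For the upper bounds, let $\sigma$ be a state on $\C^{\cX}$ whose eigenvalues $\lambda_i$ are at most $1-x/2$, where $x\in[0,1]$. For a standard Gaussian $g$, the variable $g^*\sigma g$ is distributed as $\sum_i\lambda_iE_i$ with independent exponentials $E_i$. Its $p$-th moment is a convex symmetric function of $\lambda$. The vector $\lambda$ is majorised by $(1-x)(1,0,0,\dots)+x(\frac12,\frac12,0,\dots)$. Hence, by~\eqref{eq:half},
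\begin{equation}\label{eq:onebody}
\E(g^*\sigma g)^p\leq(1-b_px)\Gamma(1+p)\leq e^{-b_px}\Gamma(1+p).
\end{equation}

Let $\Omega_i\in W_{N-i}$ be the contraction of $\Omega$ with $g_1^*,\dots,g_i^*$, so that $\ell_\Omega=\|\Omega_N\|^2$. If $\Omega_i\neq0$ and $\sigma_i$ is the one-particle marginal of $\Omega_i/\|\Omega_i\|$, then
\[
\|\Omega_{i+1}\|^2=\|\Omega_i\|^2\,g_{i+1}^*\sigma_ig_{i+1}.
\]
We apply~\eqref{eq:onebody} conditionally on $g_1,\dots,g_i$, for each $i$. Taking $x=0$ gives the general bound. In the situation of item 2, put $l=N-i-1$ and $x_l=\kappa^2l/(2n)\leq1$. Theorem~\ref{thm:birthday} with $j=r=1$ gives $\lambda_{\max}(\sigma_i)\leq e^{-x_l}\leq1-x_l/2$, and this is trivial for $l=0$. We may thus take $x=x_l$. It remains to note that $\sum_{l=0}^{N-1}x_l=\kappa^2N(N-1)/(4n)\geq h$.
\end{proof}

The next step is a soft covering argument in the style of~\cite{Wyner,Hayashi}. Set
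\[
\theta=\frac{h}{12N}\leq\frac1{96},\qquad t=\theta^2N=\Theta(N^3/m^2).
\]

\begin{lemma}[From moments to a random operator]\label{lem:covering}
There is an efficiently computable integer $R\leq2^{N+1}$ such that $F=\frac1R\sum_{i=1}^R\xi_i\xi_i^*$, with independent copies $\xi_i$ of $\xi$, satisfies the following:
\begin{enumerate}
\item if $\varphi$ is satisfiable, then $\E|\Omega^*F\Omega-1|\geq2-4e^{-t/2}$ for some unit $\Omega\in W_N$;
\item if $\varphi$ is $\gamma$-far from satisfiable, then $\E|\Omega^*F\Omega-1|\leq3e^{-t/4}$ for all unit $\Omega\in W_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two elementary estimates. First,
\[
b_{1+\theta}=1-(1+\theta/2)2^{-\theta}\geq1-e^{-(\log2-1/2)\theta}\geq\theta/6 .
\]
Second, by the reflection formula and Euler's product for the sine,
\[
\Gamma(2+\theta)\Gamma(2-\theta)=\prod_{i\geq2}(1-\theta^2/i^2)^{-1}\leq e^{\theta^2}.
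\]
Define $R_0$ by $R_0^\theta=\Gamma(2+\theta)^Ne^{-3t/2}$. We have $R_0\geq1$ because $\Gamma(2+\theta)\geq e^{\theta/6}\geq e^{3\theta^2/2}$. We have $R_0\leq2^N$ because $\Gamma(2+\theta)\leq2^\theta$ by log-convexity. Let $R$ be any integer in $[R_0,2R_0]$. The variable $X=\Omega^*F\Omega$ is the average of $R$ independent copies of $\ell=\ell_\Omega$.

If $\varphi$ is satisfiable, take $\Omega$ from item 1 of Lemma~\ref{lem:moments}. Since $x\mapsto x^{1-\theta}$ is subadditive,
\[
\E\min\{X,1\}\leq\E X^{1-\theta}\leq R^\theta\,\Gamma(2-\theta)^N\leq2e^{t-3t/2}=2e^{-t/2}.
\]
Item 1 follows from $|X-1|=X+1-2\min\{X,1\}$ and $\E X=1$.

If $\varphi$ is $\gamma$-far from satisfiable, we use $b_{1+\theta}h\geq\theta h/6=2t$. Lemma~\ref{lem:moments} gives $R^{-\theta}\E\ell^{1+\theta}\leq e^{-t/2}$. Split each copy of $\ell$ according to whether it exceeds $R$, and bound the fluctuation of the truncated part by its variance. This gives
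\[
\E|X-1|\leq2\,\E\big[\ell\,\mathbf 1_{\ell>R}\big]+\Big(\tfrac1R\,\E\big[\ell^2\mathbf 1_{\ell\leq R}\big]\Big)^{1/2}.
\]
Both $\E[\ell\,\mathbf 1_{\ell>R}]$ and $\frac1R\E[\ell^2\mathbf 1_{\ell\leq R}]$ are at most $R^{-\theta}\E\ell^{1+\theta}$, which proves item 2.
\end{proof}

For a POVM $\{M_y\}_{y\in\Z_Y}$ on $W_N$, write $\mu_\Omega(y)=\Omega^*M_y\Omega$, and let $\upsilon$ be the uniform distribution on $\Z_Y$.

\begin{lemma}[From the random operator to a POVM]\label{lem:povm}
Let $Y=\lceil\Lambda^8\rceil$ and $\varepsilon=8e^{-t/4}$. In time $\poly(\Lambda)$ one can sample a POVM $\{M_y\}_{y\in\Z_Y}$ on $W_N$, with entries in $\mathbb Q(i)$ in an orthonormal basis, such that with probability $1-O(1/\Lambda)$:
\begin{enumerate}
\item if $\varphi$ is satisfiable, then $\frac12\|\mu_\Omega-\upsilon\|_1\geq1-\varepsilon$ for some unit $\Omega$;
\item if $\varphi$ is $\gamma$-far from satisfiable, then $\|\mu_\Omega-\upsilon\|_1\leq\varepsilon$ for all unit $\Omega$.
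\end{enumerate}
\end{lemma}

\begin{proof}
Draw independent copies $F_y$ of $F$. The symmetrisation of $g_1\otimes\dots\otimes g_N$ is computed by multiplying $N$ linear forms, so this takes time $\poly(\Lambda)$. Put $\tau=1/\Lambda\leq\min\{e^{-t},\frac12\}$.

The functions $\Omega\mapsto\Omega^*F\Omega$ and $\Omega\mapsto|\Omega^*F\Omega-1|$ satisfy the hypothesis of Lemma~\ref{lem:sampling} with $K=2\tr F+1$. Since $\|\xi\|^2$ is the sum of $\ell_\Omega$ over an orthonormal basis, Minkowski's inequality and Lemma~\ref{lem:moments} give
\begin{equation}\label{eq:envelope}
\E\|\xi\|^{2p}\leq\Lambda^p\,\Gamma(1+p)^N\qquad(p>1).
\end{equation}
Thus $\E K^2=O(\Lambda^3)$, and the expected uniform deviations are $O(\Lambda^{-2})$. With probability $1-O(1/\Lambda)$, both are at most $\tau/2$. We work with $O(\log\Lambda)$ bits of precision and round the vectors $\xi_i$ to have coordinates in $\mathbb Q(i)$. This keeps each $F_y$ positive semidefinite and, except with probability $O(1/\Lambda)$, moves each by at most $\tau/2$ in operator norm. Writing $\bar F=\frac1Y\sum_yF_y$, we then have, for all unit $\Omega$,
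\begin{equation}\label{eq:empirical}
|\Omega^*\bar F\Omega-1|\leq\tau,\qquad\Big|\frac1Y\sum_y|\Omega^*F_y\Omega-1|-\E|\Omega^*F\Omega-1|\Big|\leq\tau .
\end{equation}

Define
\[
M_y=\frac1Y\Big(I+(1-\tau)(F_y-\bar F)\Big).
\]
These operators sum to $I$, and they are positive semidefinite because $(1-\tau)\bar F\preceq I$. (If this last inequality fails, output any POVM.) Furthermore,
\[
\|\mu_\Omega-\upsilon\|_1=\frac{1-\tau}{Y}\sum_y|\Omega^*F_y\Omega-\Omega^*\bar F\Omega| .
\]
By~\eqref{eq:empirical} and $\E|\Omega^*F\Omega-1|\leq2$, this is within $5\tau$ of $\E|\Omega^*F\Omega-1|$. Lemma~\ref{lem:covering} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We add a classically controlled shift, as in~\cite{Shor04}. Let $D=\dim W_N$ and $d=DY$. Define a channel on $W_N\otimes\C^Y\cong\C^d$ by
\[
\Phi(\rho)=\sum_{x,y\in\Z_Y}\tr\big[(M_y\otimes\proj{x})\rho\big]\ \frac{I_D}{D}\otimes\proj{x+y}.
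\]
It is quantum-classical, and it is unital because $\sum_y\tr M_y=D$. We have $\log d=\Theta(\log\Lambda)=\Theta(N\log(2m/N))$. Assume that the conclusions of Lemma~\ref{lem:povm} hold.

Suppose that $\varphi$ is $\gamma$-far from satisfiable. For any input, the law of $x+y$ is a mixture of shifts of distributions $\mu_\Omega$. Hence $\|\Phi(\rho)-I/d\|_1\leq\varepsilon$ for all $\rho$, and $\eta_{\tr}(\Phi)\leq\varepsilon$ by~\eqref{eq:radius}.

Suppose that $\varphi$ is satisfiable. Take $\Omega$ from Lemma~\ref{lem:povm} and let $T=\{y:\mu_\Omega(y)>1/Y\}$, so that $\mu_\Omega(T^c)+|T|/Y\leq\varepsilon$. For $k\geq2$, draw independent uniform shifts $x_1,\dots,x_k$ and encode message $i$ as $\Omega\otimes|x_i\rangle$. The receiver outputs the first $i$ for which the received symbol lies in $x_i+T$, if there is one. The expected error probability is at most
\[
\mu_\Omega(T^c)+(k-1)|T|/Y\leq(k-1)\varepsilon .
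\]
Hence $\psucc(\Phi,k)\geq1-(k-1)\varepsilon$, and $k=2$ gives $\eta_{\tr}(\Phi)\geq1-2\varepsilon$.

The reduction is therefore correct whenever $2\varepsilon\leq d^{-2\delta}$, that is, whenever $\delta\log d\leq t/8-\log4$. Since $t=\Theta(N^3/m^2)$, Lemma~\ref{lem:parameters} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
Fix a polynomial-time algorithm, and take the corresponding constant $\delta$ from Theorem~\ref{thm:main}(i). The contraction coefficients in the two cases differ by a factor at least $d^\delta-1$.

A quantum-classical channel is entanglement-breaking, so its classical capacity equals its Holevo information~\cite{Shor02}. The latter is at most $\log d$ minus the minimum output entropy. In the No case, the Fannes--Audenaert inequality~\cite{Aud} bounds this by $O(d^{-\delta}\log d)$. In the Yes case, Fano's inequality shows that the capacity is at least $(1-d^{-\delta})\log\lfloor d^\delta\rfloor-\log2=(\delta-o(1))\log d$. Any of the approximations in the statement would distinguish the two cases for large $d$.
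\end{proof}

\section{Hardness of approximating tensor and hypercontractive norms}\label{sec:norms}

The first two parts of Theorem~\ref{thm:norms} follow from Theorem~\ref{thm:birthday} by deterministic reductions. The third follows from Lemma~\ref{lem:moments} by sampling. In each case the logarithm of the gap is $\Omega(h)-O(1)$. As $h=\Theta(N^2/m)$ and $N\leq m$, this is enough for~\eqref{eq:gap}.

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
(a) Let $\mathcal H=\Sym^{N/2}(\C^{\cX})$ and $d=\dim\mathcal H$. Then $(4n/N)^{N/2}\leq d\leq\Lambda$. Let $\Pi$ be the projector onto $W_N\subseteq\mathcal H\otimes\mathcal H$. In the orthonormal basis indexed by pairs of multisets, its entries are rational multiples of square roots of integers, and they can be computed in time $\poly(d)$. If $\varphi$ is satisfiable, then $W_N$ contains $\psi^{\otimes N/2}\otimes\psi^{\otimes N/2}$, so $\hsep(\Pi)=1$. If $\varphi$ is $\gamma$-far from satisfiable, then Theorem~\ref{thm:birthday} with $j=l=N/2$ gives $\hsep(\Pi^{\otimes r})\leq e^{-rh}$ for all $r$. We conclude by Lemma~\ref{lem:parameters}.

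(b) The matrix $\Pi$ is real. Consider the real trilinear form $T(u,w,z)=z^T\Pi(u\otimes w)$, padded with zeros to a cube. Its spectral norm is at most $\sqrt{\hsep(\Pi)}$. It equals $1$ when $\varphi$ is satisfiable, because $\psi$ is real. So Lemma~\ref{lem:parameters} applies with $\alpha=1$.

(c) Put $p=q/2$, and let implicit constants depend on $q$. View $W_N$ as a real Euclidean space. Draw independent copies $\xi_1,\dots,\xi_Y$ of $\xi$, and let $G$ be the matrix of the map
\[
\Omega\mapsto\big(\mathrm{Re}\,\langle\xi_y,\Omega\rangle\big)_{y\in[Y]},
\]
padded with zeros to a square matrix. The law of $\xi$ is invariant under multiplication by a phase. Hence
\[
\E|\mathrm{Re}\,\langle\xi,\Omega\rangle|^q=c_q\,\E\ell_\Omega^p,\qquad c_q=\frac1{2\pi}\int_0^{2\pi}|\cos\omega|^q\,d\omega .
\]
We apply Lemma~\ref{lem:sampling} with $K=q\|\xi\|^q$, for which $\E K^2=\poly(\Lambda)$ by~\eqref{eq:envelope}. Take $Y$ to be a large enough power of $\Lambda$, and round the entries of $G$ to $O(\log\Lambda)$ bits. Then, with probability $1-O(1/\Lambda)$,
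\[
\Big|\frac1Y\|G\|_{2\to q}^q-c_q\max_{\Omega}\E\ell_\Omega^p\Big|\leq\frac{c_q}2 .
\]
By \eqref{eq:half} and~\eqref{eq:h}, $\Gamma(1+p)^Ne^{-b_ph}\geq1$. Lemma~\ref{lem:moments} therefore gives
\[
\frac{\|G\|_{2\to q}^q}{Yc_q\,\Gamma(1+p)^N}\
\begin{cases}
\ \geq\frac12&\text{if $\varphi$ is satisfiable},\\[2pt]
\ \leq\frac32e^{-b_ph}&\text{if $\varphi$ is $\gamma$-far from satisfiable}.
\end{cases}
\]
The two thresholds for $\|G\|_{2\to q}$ differ by a factor $(e^{b_ph}/3)^{1/q}$, and Lemma~\ref{lem:parameters} applies once more.
\end{proof}

\end{document}
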